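# Spectral Detection in the Censored Block Model on Arbitrary Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden binary labels are observed through noisy products on the edges of a graph, at a known noise level. Spectral methods are known to be optimal for detecting the labels when the graph is Erdős–Rényi. We treat deterministic expanders, with no restriction on short cycles. For every locally convergent sequence of bounded-degree expanders, and all but countably many noise levels, we determine the best overlap obtainable from a vanishing fraction of the spectrum of a bounded-range symmetric operator. It depends only on the local limit, and a polynomial-time algorithm approaches it. The algorithm reaches the information-theoretic threshold on regular expanders as the degree tends to infinity at any rate. It also does so at bounded degree when neighborhoods have 2-connected components of bounded size, provided these components are cycles or the threshold lies at high noise.

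### A. Introduction

Let $G$ be a simple graph on $n$ vertices carrying independent uniform labels $\sigma_i=\pm1$. In the censored block model [2], each edge reveals $J_{ij}=\sigma_i\sigma_j$ with probability $1-\epsilon$ and the opposite sign otherwise, independently of the other edges. We write
$$\theta=1-2\epsilon=\tanh\beta\in(0,1),\qquad s=\sigma/\sqrt n .$$

An estimator is a vector $x$ with $\|x\|\le1$, computed from $J$. It achieves *partial recovery* if $\liminf_n\mathbf E\langle x,s\rangle^2>0$. Such a vector can be rounded. If $\mathbf E\langle x,s\rangle^2\ge a$, draw independent signs $\hat\sigma_i$ with means $a\sqrt n\,x_i/2$ clipped to $[-1,1]$. Then $\mathbf E|n^{-1}\sum_i\hat\sigma_i\sigma_i|\ge a^2/4$.

On an Erdős–Rényi graph of average degree $\alpha$, the threshold for partial recovery is $\alpha\theta^2=1$. The converse is in [3], and Saade, Krzakala, Lelarge and Zdeborová [1] reach the threshold with the non-backtracking operator.

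The censored model has a feature that the stochastic block model lacks: the graph is independent of the labels, so it can be any graph. What can spectral methods do when the graph is not random and is full of short cycles?

We answer this for expanders. Let $A$ and $D$ be the adjacency and degree matrices, let $\Delta$ bound the degrees, and put
$$L=I-\frac{D-A}{2\Delta}.$$
This matrix is symmetric and stochastic, with spectrum in $[0,1]$. We call $G$ a *$\gamma$-expander* if the second eigenvalue of $L$ is at most $1-\gamma$.

### B. Motivation and related work

Measurement graphs in synchronization and clustering are often imposed by the application, and a few small cliques can already disrupt the Bethe Hessian [4]. Sharp analyses of sparse spectral methods mostly concern random graphs. This includes the non-backtracking operator [1], [5], the Bethe Hessian [6], [7], and linearized belief propagation on random factor graphs [8].

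For deterministic graphs, the closest result is that of Bandeira, Cipolloni, Schröder and van Handel [9]. They obtain the transition at $d\theta^2=1$ on $d$-regular expanders when $d$ is at least polylogarithmic in $n$. Abbe and Boix [10] give an impossibility bound valid on every graph. El Alaoui and Montanari [11] study local algorithms helped by a small amount of side information, and El Alaoui [12] treats lattices with side information that preserves the global sign symmetry.

Our main theorem says that on an expander, sufficiently weak side information is unnecessary whenever it is used linearly. The locality statement that follows is an analogue, for inference, of the locality of the percolation threshold on expanders [13].

Several ingredients are borrowed.

- Reserving part of the randomness is the sprinkling idea used in [13]. Hopkins and Steurer [14] use held-out data to select a vector in a subspace of constant dimension.
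- Lemma 1 is the extremality of randomized response [15].
- Detecting order through large eigenvalues of a correlation matrix goes back to Penrose and Onsager [16], and to [17] for spin glasses.
- Section IV uses self-avoiding walks as in [14], [18], the erasure comparison of [10], and flows as in [19].

The new step is a *sieve*, which reduces a subspace of small linear dimension to a single vector in $O(\log\log n)$ rounds. Its analysis uses only second moments.

### C. Outline and main results

Section I describes the algorithm. In Section II we prove that on any expander with $\Delta\theta^2$ bounded below, it matches every estimator that is linear in sufficiently weak side information. The price is an arbitrarily small loss in signal strength and in overlap (Theorem 1).

In Section III we deduce the optimal overlap and the threshold of bounded-range spectral methods on locally convergent bounded-degree expanders (Theorem 2).

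Section IV compares the algorithm with the information-theoretic limit. It is asymptotically optimal for detection on regular expanders of large degree, which removes the polylogarithmic degree condition (Theorem 3). It reaches the exact threshold on a class of bounded-degree expanders that allows a positive density of short cycles (Theorem 4).

We do not prove information-theoretic optimality on every expander. Unlike those of [1], our algorithm uses the value of $\epsilon$. Running times count real arithmetic operations and singular value decompositions.

## I. Spectral algorithms

### A. The local correlation operator

A *rule* is a map from the observations to an $n\times n$ matrix $K=K(J)$. Imagine that we also had side information $y=\sigma+\xi/\sqrt h$, with $\xi$ standard Gaussian and $h$ small, and that we estimated $\sigma$ by $Ky$. The accuracy of this estimate is the *score*
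$$\mathcal S_h(K)=1-\frac{\mathbf E\|\sigma-Ky\|^2}{n}=1-\mathbf E\|s-Ks\|^2-\frac{\mathbf E\|K\|_F^2}{hn}.\tag{1}$$
The vector $y$ only motivates this definition. Our algorithms never see it.

Let $B_R(i)$ be the subgraph induced by the vertices within distance $R$ of $i$. A rule has *radius* $R$ if each row $i$ is supported on $B_R(i)$ and depends only on $G$ and the observations in $B_R(i)$.

The best such rule is explicit. Let $C=C^{i,R}$ be the posterior correlation matrix of the ball:
$$C_{jk}=\mathbf E[\sigma_j\sigma_k\mid J_{B_R(i)}],\qquad j,k\in B_R(i).$$
Given these observations, a row $w$ contributes $2w^TCe_i-w^T(C+h^{-1}I)w$ to $n\mathcal S_h$. This is maximized by
$$w=hC(I+hC)^{-1}e_i .$$
We call the matrix with these rows the *local correlation operator* $K_{h,R}$. Its score is the maximum over all rules of radius $R$, and equals
$$m_{h,R}(G,\theta)=\frac1n\sum_i\mathbf E\Big[\big(hC^2(I+hC)^{-1}\big)_{ii}\Big],\qquad C=C^{i,R}.\tag{2}$$
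For fixed $\Delta$ and $R$, it is computed in linear time.

### B. Splitting the observations

**Lemma 1.** *Let $b_0,\dots,b_p>0$ have sum at most $\beta$. From $J$ one can generate, edge by edge, observations $J^0,\dots,J^p$ that are independent given $\sigma$, where $J^a$ follows the model with parameter $\tanh b_a$.*

*Proof.* Fix an edge. Let $P_\pm$ be the desired product laws on $\{\pm1\}^{p+1}$ given $\sigma_i\sigma_j=\pm1$. Their ratio lies between $e^{-2\beta}$ and $e^{2\beta}=(1-\epsilon)/\epsilon$. Hence
$$Q_\pm=\frac{(1-\epsilon)P_\pm-\epsilon P_\mp}{1-2\epsilon}$$
are probability measures. Draw the copies from $Q_{J_{ij}}$. The resulting law is $(1-\epsilon)Q_\pm+\epsilon Q_\mp=P_\pm$. All marginals of $Q_\pm$ are explicit, so the coordinates can be drawn one at a time. ∎

### C. The sieve

Fix $\gamma,\eta,\zeta,\delta\in(0,1)$. For $r\ge1$ put
$$t_r=\frac{\zeta^24^{-r}}9,\qquad k_r=\Big\lceil\frac1\gamma\log\frac2{t_r}\Big\rceil,\qquad \theta_r=\tanh\frac{\eta\beta}{2^rk_r},\qquad \delta_r=\delta^{(3/2)^{r-1}}.$$
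By Lemma 1 we may split $J$ into a main copy $J^0$, of parameter
$$\theta^-=\tanh((1-\eta)\beta),$$
and $k_r$ weak copies of parameter $\theta_r$ for each round $r$. We view each copy as a signed adjacency matrix.

**Algorithm 1 (sieve).** The input is a subspace $U\subset\mathbb R^n$. For $r=1,2,\dots$:

1. If $\dim U=1$, output a unit vector of $U$. Otherwise, if $\dim U=0$ or $\dim U>\delta_rn$, output $0$.
2. Let $\Pi$ be the orthogonal projection on $U$. Form $T$ from $\Pi$ by setting to zero every row $i$ with $\Pi_{ii}>\delta_r/t_r$.
3. From the weak copies $J^1,\dots,J^{k_r}$ of this round, form
$$L_a=I-\frac D{2\Delta}+\frac{J^a}{2\Delta\theta_r},\qquad N=L_{k_r}\cdots L_1,\qquad M=T^TNT.$$
4. Replace $U$ by the span of the right singular vectors of $M$ with singular value greater than $t_r$.

The subspaces are nested, because the range of $M^T$ lies in $U$. The algorithm stops at the latest when $\delta_rn<2$. It therefore uses $O(\log\log n)$ rounds and $O((\log\log n)^2)$ weak copies.

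**Algorithm 2.** The input is a rule $K$.

1. Split $J$ and compute $K(J^0)$.
2. Let $U$ be the span of its left singular vectors with singular value greater than $\zeta$.
3. Run Algorithm 1 on $U$.

## II. Spectral properties of the sieve

**Theorem 1.** *For all $\gamma,\eta,\zeta\in(0,1)$ and $\kappa>0$ there are $\delta,h>0$ with the following property. Let $G$ be any $\gamma$-expander and suppose $\Delta\theta^2\ge\kappa$. For every rule $K$, the output $x$ of Algorithm 2 satisfies*
$$\mathbf E\langle x,s\rangle^2\ \ge\ \mathcal S_h(K)-6\zeta,$$
*where the score is evaluated in the model with parameter $\theta^-$. In particular, for every $R$, the rule $K_{h,R}$ gives*
$$\mathbf E\langle x,s\rangle^2\ge m_{h,R}(G,\theta^-)-6\zeta.$$

The constant $h$ does not depend on $n$, on $\Delta$, or on the radius of the rule. We may therefore choose $R$ after $h$.

We first bound the noise in one round. Condition on $\sigma$ and on all earlier copies. Let $S=\operatorname{diag}(\sigma)L\operatorname{diag}(\sigma)$, so that $\mathbf EL_a=S$ and $\mathbf EN=S^{k_r}$. Put
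$$v_r=\frac{4^rk_r^2}{\kappa\eta^2}.$$

**Lemma 2.** *Let $Q$ be a fixed positive semidefinite matrix with diagonal entries at most $\ell$. Then, with $k=k_r$,*
$$\mathbf E\big[(N-S^k)Q(N-S^k)^T\big]\preceq\ell(1+v_r)^kI.$$

*Proof.* Write $L_a=S+\Xi$. The symmetric matrix $\Xi$ has independent centered entries on the edges, of variance at most $(2\Delta\theta_r)^{-2}$. Concavity of $\tanh$ gives $\theta_r\ge\eta\theta/(2^rk_r)$. The variances in any row therefore sum to at most $v_r/4$.

If $Q'\succeq0$ has diagonal at most $\ell'$, all its entries are bounded by $\ell'$ in absolute value. So for every vector $z$,
$$z^T\mathbf E[\Xi Q'\Xi]z=\sum_{ij\in E}\mathbf E\Xi_{ij}^2\,(z_je_i+z_ie_j)^TQ'(z_je_i+z_ie_j)\le v_r\ell'\|z\|^2.\tag{3}$$

Let $Q_0=Q$ and $Q_a=\mathbf E[L_a\cdots L_1QL_1\cdots L_a]$. We claim that
$$Q_a\preceq S^aQS^a+\ell\big((1+v_r)^a-1\big)I.\tag{4}$$
Each row of $S^a$ has $\ell^1$ norm one, so the diagonal of $S^aQS^a$ is at most $\ell$. Thus (4) bounds the diagonal of $Q_a$ by $\ell(1+v_r)^a$. By independence,
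$$Q_{a+1}=SQ_aS+\mathbf E[\Xi Q_a\Xi].$$
Together with (3) and $S^2\preceq I$, this gives (4) for $a+1$.

The expectation in the lemma equals $Q_k-S^kQS^k$, and the result follows. ∎

**Lemma 3.** *There is $\delta=\delta(\gamma,\eta,\zeta,\kappa)\in(0,1)$ such that the following holds for $G$ and $\theta$ as in Theorem 1. Fix $\sigma$ and a subspace $U$ of dimension at most $\delta n$, with projection $\Pi$. With probability at least $1-\zeta$, the output of Algorithm 1 satisfies*
$$|\langle x,s\rangle|\ge\|\Pi s\|-\zeta.$$

*Proof.* Put $V_r=(1+v_r)^{k_r}/t_r$. Both $k_r$ and $\log(1+v_r)$ are $O(r)$, so $\log V_r=O(r^2)$. On the other hand, $\log(1/\delta_r)=(3/2)^{r-1}\log(1/\delta)$. We can therefore choose $\delta$ so that
$$12V_r\delta_r^{1/2}/t_r^2\le\zeta2^{-r}\qquad\text{for all }r\ge1.\tag{5}$$

Consider round $r$, entered with a subspace of dimension at most $\delta_rn$. Write $\Pi$ for its projection, $\Pi'$ for the projection after the round, $t=t_r$ and $k=k_r$.

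*Decomposition.* Since $\operatorname{tr}\Pi\le\delta_rn$, at most $tn$ rows are set to zero. Hence $b=T^Ts$ satisfies
$$\|b-\Pi s\|\le\sqrt t.\tag{6}$$
We also have $\|T\|\le1$ and $\|T\|_F^2\le\delta_rn$, and the diagonal of $TT^T$ is at most $\delta_r/t$.

Expansion gives $\|S^k-ss^T\|\le(1-\gamma)^k\le t/2$. Therefore
$$M=bb^T+E_1+E_2,\qquad\|E_1\|\le t/2,\qquad E_2=T^T(N-S^k)T.$$
Lemma 2 with $Q=TT^T$ shows that $\mathbf E\|E_2^Tz\|^2\le V_r\delta_r\|Tz\|^2$ for every fixed $z$. Summing over a basis, and separately taking $z=b$, we get
$$\mathbf E\|E_2\|_F^2\le V_r\delta_r^2n,\qquad \mathbf E\|E_2^Tb\|^2\le V_r\delta_r\|b\|^2.$$
By Markov's inequality and (5), with probability at least $1-\zeta2^{-r}$,
$$\|E_2\|_F^2\le t^2\delta_{r+1}n/8,\qquad\|E_2^Tb\|\le t\|b\|/2.\tag{7}$$
Assume that (7) holds.

*The dimension drops.* At most $\lfloor\delta_{r+1}n/2\rfloor$ singular values of $E_2$ exceed $t/2$. By Weyl's inequality, the new dimension is at most
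$$1+\lfloor\delta_{r+1}n/2\rfloor\le\max(1,\delta_{r+1}n).$$
So the next round does not reject the subspace for being too large.

*The signal survives.* By definition of $\Pi'$, we have $\|(I-\Pi')M^Tb\|\le t\|b\|$. Also, $M^Tb$ is within $t\|b\|$ of $\|b\|^2b$. It follows that
$$\|(I-\Pi')b\|^2\le\|b\|\,\|(I-\Pi')b\|\le2t.$$
Using $\Pi'\Pi=\Pi'$ and (6),
$$\|\Pi s-\Pi's\|=\|(I-\Pi')\Pi s\|\le\sqrt t+\sqrt{2t}\le\zeta2^{-r}.$$

With probability at least $1-\zeta$, (7) holds in every round. The algorithm then ends with a subspace of dimension at most one, and the projection of $s$ has moved by at most $\zeta$ in total. ∎

*Proof of Theorem 1.* Take $\delta$ from Lemma 3 and $h=\zeta^3\delta$. We may assume $\mathcal S_h(K)\ge0$. Then (1) gives $\mathbf E\|K\|_F^2\le hn$.

The subspace $U$ of Algorithm 2 has dimension at most $\|K\|_F^2/\zeta^2$. By Markov's inequality, its dimension exceeds $\delta n$ with probability at most $\zeta$.

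Its projection satisfies $\|(I-\Pi)K\|\le\zeta$, so $\|(I-\Pi)s\|\le\|s-Ks\|+\zeta$. The left side is at most one, and hence
$$\|(I-\Pi)s\|^2\le\|s-Ks\|^2+2\zeta.$$
Thus $\mathbf E\|\Pi s\|^2\ge\mathcal S_h(K)-2\zeta$.

Given $\sigma$, the weak copies are independent of $U$. When $\dim U\le\delta n$, Lemma 3 therefore gives
$$\mathbf E[\langle x,s\rangle^2\mid\sigma,J^0]\ge\|\Pi s\|^2-3\zeta.$$
The three losses add up to $6\zeta$. ∎

## III. From the sieve to the spectral threshold

Let $G_n$ be a sequence of graphs with degrees at most a fixed $\Delta$. It *converges locally* if, for each $R$, the law of the rooted ball of radius $R$ around a uniform vertex converges. Every bounded-degree sequence has such a subsequence.

For a locally convergent sequence, (2) has a limit. This limit is nondecreasing in $R$ and in $h$, because (2) is a maximal score. We may thus define
$$m_h(\theta)=\lim_{R\to\infty}\lim_{n\to\infty}m_{h,R}(G_n,\theta),\qquad m_*(\theta)=\lim_{h\downarrow0}m_h(\theta).\tag{8}$$
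These functions are nondecreasing in $\theta$. Indeed, a smaller $\theta$ is simulated by independent sign flips, and conditioning on the flips leaves a rule of the same radius.

The quantity $m_*$ has a simple meaning. Let $(\lambda_a,\psi_a)$ be the eigenpairs of $C^{i,R}$. The weights $\lambda_a\psi_a(i)^2$ sum to $C_{ii}=1$, and (2) averages $h\lambda_a/(1+h\lambda_a)$ against them. So $m_*$ is the weight that escapes to infinite eigenvalues as the ball grows. It is a condensate fraction in the spirit of [16].

A *local operator* is a sequence of symmetric matrices $H_n$ with uniformly bounded entries, given by rules of a fixed radius. The rules may use auxiliary randomness independent of $(\sigma,J)$. Examples are the signed adjacency matrix, the Bethe Hessian at a bounded parameter, and the matrices of non-backtracking or self-avoiding walks of fixed length.

For deterministic sets $I_n\subset\mathbb R$, let $\Pi_n$ project on the eigenvectors of $H_n$ with eigenvalue in $I_n$. The *density* of this spectral window is
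$$\varrho=\lim_{a\downarrow0}\limsup_n\frac1n\mathbf E\,\#\{\text{eigenvalues of }H_n\text{ within distance }a\text{ of }I_n\}.$$
For instance, a window of $o(n)$ outliers separated from the bulk has density zero.

**Theorem 2.** *Let $G_n$ be a locally convergent sequence of $\gamma$-expanders with degrees at most $\Delta$, where $\gamma$ and $\Delta$ are fixed. Fix $\theta\in(0,1)$.*

*(i) For every $a>0$ there is a polynomial-time estimator with*
$$\liminf_n\mathbf E\langle x,s\rangle^2\ge\lim_{\theta'\uparrow\theta}m_*(\theta')-a .$$
*Its output lies in a spectral window, of density at most $a$, of a local operator.*

*(ii) Every spectral window of density $\varrho$ of every local operator satisfies*
$$\limsup_n\mathbf E\|\Pi_ns\|^2\le\inf_{h>0}\big(m_h(\theta)+\varrho/h\big).$$
*The right side equals $m_*(\theta)$ when $\varrho=0$, and tends to $m_*(\theta)$ as $\varrho\to0$.*

The two bounds agree wherever the monotone function $m_*$ is continuous, hence at all but countably many $\theta$.

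**Corollary 1.** *In the setting of Theorem 2, let $\theta_{\rm sp}=\inf\{\theta:m_*(\theta)>0\}$. This number depends only on the local limit. Above it, partial recovery is possible in polynomial time. Below it, no vector in a density-zero window of a local operator achieves partial recovery.*

*Proof of Theorem 2.* (i) We may assume $a<1$. Put $\zeta=a/8$ and $\kappa=\Delta\theta^2$. Choose $\eta$ so that $m_*(\theta^-)$ is within $\zeta$ of the left limit at $\theta$. Take $\delta$ and $h=\zeta^3\delta$ from Theorem 1. Since $m_h\ge m_*$, there is $R$ with
$$\lim_n m_{h,R}(G_n,\theta^-)\ge m_*(\theta^-)-\zeta.$$
Theorem 1 with $K=K_{h,R}$ gives the claimed overlap.

The output lies in the window $(\zeta^2,\infty)$ of the local operator $KK^T$. Since $\mathbf E\operatorname{tr}KK^T\le hn$, this window has density at most $h/\zeta^2\le a$.

(ii) Fix $h,a>0$ and $\omega\in(0,1)$. Let $\phi_n(u)=\max(0,1-\operatorname{dist}(u,I_n)/a)$. The spectra of the $H_n$ lie in a fixed interval, and the $\phi_n$ are uniformly Lipschitz. So there are polynomials $p_n$ of bounded degree within $\omega$ of $\phi_n$ on this interval.

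Given the auxiliary randomness, $K=p_n(H_n)$ is a rule of some fixed radius $R$. Its score is therefore at most $m_{h,R}(G_n,\theta)$. The spectral theorem gives
$$\|s-Ks\|^2\le1-\|\Pi_ns\|^2+3\omega,\qquad \|K\|_F^2\le N_a+3\omega n,$$
where $N_a$ counts the eigenvalues within $a$ of $I_n$. Inserting this in (1),
$$\mathbf E\|\Pi_ns\|^2\le m_{h,R}(G_n,\theta)+\frac{\mathbf EN_a}{hn}+3\omega(1+1/h).$$
Let $n\to\infty$ and bound the first term by $m_h(\theta)$. Then let $\omega\to0$ and $a\to0$. For the last assertion, take $h=\sqrt\varrho$. ∎

## IV. From the spectral to the information-theoretic threshold

For a graph $\Gamma$, a vertex $o$ and a set of vertices $Z$, define
$$f_\Gamma(o,Z)=\mathbf E\big[\mathbf E[\sigma_o\mid J_\Gamma,\sigma_Z]^2\big],\qquad q_\Gamma(o,z)=f_\Gamma(o,\{z\})=\mathbf E\big[\mathbf E[\sigma_o\sigma_z\mid J_\Gamma]^2\big].$$
Conditioning on $J$ and applying Cauchy–Schwarz shows that every estimator satisfies
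$$\big(\mathbf E\langle x,s\rangle^2\big)^2\le\frac1{n^2}\sum_{i,j}q_G(i,j).\tag{9}$$

### A. Regular expanders of large degree

**Theorem 3.** *For all $\gamma,a\in(0,1)$ there is $d_0$ such that the following holds on every $d$-regular $\gamma$-expander with $\Delta=d\ge d_0$. The degree may be constant or depend on $n$.*

*(i) If $d\theta^2\ge1$, a polynomial-time estimator achieves*
$$\mathbf E\langle x,s\rangle^2\ge1-\frac1{d\theta^2}-a.$$
*The exponent of the running time depends only on $\gamma$ and $a$.*

*(ii) If $d\theta^2\le1-a$, every estimator has $\mathbf E\langle x,s\rangle^2\le(an)^{-1/2}$.*

*Proof.* Part (ii) is a known consequence of [10, Eqs. (6) and (8)]. These state that $q_G(i,j)$ is at most the sum of $\theta^{2|\omega|}$ over the self-avoiding paths $\omega$ from $i$ to $j$. Hence $\sum_jq_G(i,j)\le1/a$, and (9) applies.

For (i), take $\eta=\zeta=a/10$ and $\kappa=1$, and let $h$ be given by Theorem 1. Put $\lambda=d(\theta^-)^2\ge(1-\zeta)^2d\theta^2$. If $\lambda\le1+\zeta$, the claimed bound is negative. So assume $\lambda>1+\zeta$. Then
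$$c:=1-\frac1\lambda\ge1-\frac1{d\theta^2}-2\zeta.$$

Define
$$W_{ij}=(d\theta^-)^{-\ell}\sum_{\omega:i\to j}\ \prod_{e\in\omega}J^0_e,$$
where $\omega$ ranges over self-avoiding paths of length $\ell$. This matrix is computable in time $n^{O(\ell)}$. Counting paths gives $\mathbf E[\sigma_i(W\sigma)_i]\ge1-\ell^2/d$. Moreover,
$$\mathbf E(W\sigma)_i^2=d^{-2\ell}\sum_{\omega,\omega'}(d/\lambda)^{|\omega\cap\omega'|},\tag{10}$$
where both paths start at $i$ and the exponent counts common edges. The same sum, restricted to pairs with a common endpoint, equals $\mathbf E\sum_jW_{ij}^2$.

Fix $\omega$ and view $\omega'$ as a simple random walk, discarding it if it is not self-avoiding. Call a step *shared* if it uses an edge of $\omega$. Call it a *hit* if it is not shared but ends on $\omega$, and *free* otherwise. Given the past, a step is shared with probability at most $2/d$, and is a hit with probability at most $(\ell+1)/d$.

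There are at most $3^\ell$ sequences of step types. Those containing a hit therefore contribute at most $u=6^\ell(\ell+1)/d$ to (10).

If there is no hit, $\omega'$ follows $\omega$ for its first $j$ steps and is free afterwards. This contributes at most $\lambda^{-j}$, and a common endpoint forces $j=\ell$. Hence
$$\mathbf E(W\sigma)_i^2\le\frac1c+u,\qquad\mathbf E\sum_jW_{ij}^2\le\lambda^{-\ell}+u.$$
Since $\ell^2/d\le u$, we obtain
$$\mathcal S_h(cW)\ge c-3u-(\lambda^{-\ell}+u)/h.$$
Choose $\ell$, and then $d_0$, so that the last two terms total at most $\zeta$. Theorem 1 with $K=cW$ concludes the proof. ∎

### B. Bounded degree with many short cycles

A *block* of a graph is a maximal 2-connected subgraph or a bridge.

**Theorem 4.** *For every integer $b\ge2$ there is $\theta_0(b)>0$ with the following property. Let $G_n$ be $\gamma$-expanders with degrees at most $\Delta$, where $\gamma$ and $\Delta$ are fixed. Suppose that for every $R$, all but $o(n)$ of the balls $B_R(i)$ have only blocks of at most $b$ vertices. Suppose also that one of the following holds:*

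*(a) all these blocks are edges or cycles;*

*(b) $\theta\le\theta_0(b)$.*

*If any estimator achieves partial recovery at $\theta$, then Algorithm 2 with the local correlation operator, and suitable constants, achieves it in polynomial time at every fixed parameter larger than $\theta$.*

Call a connected graph $\Gamma$ *subadditive* at $\theta$ if, for all $o$ and all $Z\not\ni o$,
$$f_\Gamma(o,Z)\le\sum_{z\in Z}q_\Gamma(o,z).$$

We need one calculation. Given some data $\mathcal F$, let $\mu=\mathbf E[\sigma_j\mid\mathcal F]$ and $c=\operatorname{Cov}(\sigma_i,\sigma_j\mid\mathcal F)$. Observe in addition an independent noisy copy $O=\pm1$ of $\sigma_j$, with mean $r\sigma_j$. Regression on a binary variable is affine. So the expected squared posterior mean of $\sigma_i$ increases by
$$\mathbf E\frac{r^2c^2}{1-r^2\mu^2}\ \le\ r^2\,\mathbf E\frac{c^2}{1-\mu^2},\tag{11}$$
with the convention $0/0=0$. The right side is the increase obtained by revealing $\sigma_j$ with probability $r^2$.

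Any sign-symmetric observation of $\sigma_j$ is equivalent to such a copy with a random, observed $r$. We call $\mathbf Er^2$ its *information*. It equals the expected squared posterior mean of $\sigma_j$ given that observation alone. Three facts follow from (11).

- **(F1)** Replacing an observation of $\sigma_j$ of information $\phi$ by a revelation of $\sigma_j$ with probability $\phi$ cannot decrease the information on $\sigma_i$.
- **(F2)** The information of conditionally independent observations of one label is at most the sum of their informations. This is the case $i=j$.
- **(F3)** Two independent copies with squared correlations $u,v$ have joint information
$$g(u,v)=\frac{u+v-2uv}{1-uv}.$$

**Lemma 4.** *Edges and cycles are subadditive at every $\theta$. Every connected graph on at most $b$ vertices is subadditive for $\theta\le\theta_0(b)$, for some $\theta_0(b)>0$.*

*Proof.* We may assume $|Z|\ge2$. On a cycle, only the first vertices $z,z'$ of $Z$ on the two sides of $o$ matter. If the arcs leading to them have lengths $j,j'$, then (F2) gives
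$$f_\Gamma(o,Z)\le\theta^{2j}+\theta^{2j'}\le q_\Gamma(o,z)+q_\Gamma(o,z').$$

For a general graph, give each edge its own parameter $\theta_e$ and consider
$$\Phi=\sum_{z\in Z}q_\Gamma(o,z)-f_\Gamma(o,Z).$$
This function is analytic near zero and even in each $\theta_e$. It is thus a power series in the variables $\theta_e^2$. Setting $\theta_e=0$ deletes the edge $e$, and $\Phi$ vanishes when the component of $o$ contains at most one vertex of $Z$. So the edges of every monomial of $\Phi$ connect $o$ to at least two vertices of $Z$.

Let $p$ be the least size of an edge set with this property. By minimality, such a set of size $p$ is a tree containing exactly two vertices $z,z'$ of $Z$, with its leaves among $o,z,z'$. It consists of three legs, possibly empty, from a center to $o$, $z$ and $z'$.

Let $w,u,v$ be the products of the $\theta_e^2$ along these legs. On this tree,
$$\Phi=w\,(u+v-g(u,v)).$$
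If the center is $z$ or $z'$, the product of all $p$ variables has coefficient $1$. Otherwise it has coefficient $2$.

These are all the monomials of lowest degree. When every $\theta_e$ equals $\theta$, we get $\Phi=c'\theta^{2p}+O(\theta^{2p+2})$ with $c'>0$. There are only finitely many choices of $(\Gamma,o,Z)$, which gives $\theta_0(b)$. ∎

*Proof of Theorem 4.* Let $\Gamma=B_R(o)$ be one of the balls described in the hypothesis. Let $Z$ be its set of vertices at distance $R$ from $o$, and put $f_o=f_\Gamma(o,Z)$ at parameter $\theta$. By Lemma 4, all blocks of $\Gamma$ are subadditive.

*Step 1: a tree structure.* For $j\ne o$, take the block containing $j$ that is nearest to $o$ in the tree of blocks. Its vertex $i$ nearest to $o$ is the *parent* of $j$. Write $q_j$ for $q(i,j)$ computed within that block.

This makes the vertices of $\Gamma$ a tree rooted at $o$. Let $\Gamma_j$ be the subgraph induced by $j$ and its descendants. It is attached to the rest of $\Gamma$ only through $j$. Let $w(j)$ be the product of the $q$'s along the tree path from $o$ to $j$, with $w(o)=1$.

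*Step 2: an upper bound by cutsets.* Let $X$ be a set of vertices meeting every tree path from $o$ to $Z$. We claim that
$$f_o\le\sum_{j\in X}w(j).\tag{12}$$
Once $\sigma_X$ is revealed, $\sigma_Z$ says nothing more about $\sigma_o$. So $f_o\le\phi_o$, where $\phi_j=f_{\Gamma_j}(j,X\cap\Gamma_j)$.

We have $\phi_i=1$ for $i\in X$. For $i\notin X$, use (F1) to replace the data in $\Gamma_j$, for each child $j$, by an independent revelation of $\sigma_j$ with probability $\phi_j$. Then apply (F2) across the blocks below $i$, and subadditivity within each block. This gives
$$\phi_i\le\sum_{j\text{ child of }i}q_j\phi_j .$$
Iterating proves (12).

By the max-flow min-cut theorem, (12) yields a nonnegative measure $\nu$ on $Z$ such that
$$\nu(Z)=f_o,\qquad\nu(\Gamma_j)\le w(j)\quad\text{for all }j.\tag{13}$$

*Step 3: a linear rule.* Fix $\theta'>\theta$, and let $q_j'$ and $w'(j)$ be the corresponding quantities at $\theta'$. Within a block, $q(i,j)$ is a nondecreasing, nonconstant rational function of $\theta$, so it is strictly increasing. There are finitely many possible blocks. Hence $q_j\le\rho q_j'$ for a constant $\rho\in(0,1)$. Keeping a single path in the block also shows that $q_j'\ge\theta^{2b}$.

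Work now in the model with parameter $\theta'$. For $j$ with parent $i$, let $c_j$ be the posterior mean of $\sigma_i\sigma_j$ given the observations in their block. For $z\in Z$, put
$$P_z=\prod_j\frac{c_j}{q_j'},\qquad Y_z=\sigma_o\sigma_zP_z,$$
where $j\neq o$ runs along the tree path from $o$ to $z$.

The variable $Y_z$ is the product of the factors $\sigma_i\sigma_jc_j/q_j'$. Each factor has mean $1$ and second moment $1/q_j'$. It depends only on the noise in its block, so factors from distinct blocks are independent.

Let $i$ be the last common vertex of the tree paths to $z$ and $z'$. Below $i$, the two paths share at most one block. Consequently,
$$\mathbf EY_z=1,\qquad \mathbf EY_z^2=\frac1{w'(z)},\qquad|\mathbf EY_zY_{z'}|\le\frac{\theta^{-4b}}{w'(i)}.$$
By (13), $\nu(\Gamma_i)/w'(i)\le\rho^{\operatorname{depth}(i)}$. Summing generation by generation,
$$\mathbf E\Big(\sum_z\nu(z)Y_z\Big)^2\le\theta^{-4b}\sum_i\frac{\nu(\Gamma_i)^2}{w'(i)}\le\frac{f_o}{c_0},\qquad c_0=\theta^{4b}(1-\rho).$$
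Every vertex of $Z$ has depth at least $R/b$, so also
$$\sum_z\nu(z)^2\,\mathbf EP_z^2\le\rho^{R/b}.$$

Define row $o$ of a rule by $K_{oz}=c_0\nu(z)P_z$ for $z\in Z$, and zero elsewhere. Its contribution to $n\mathcal S_h$ is at least
$$2c_0f_o-c_0f_o-\rho^{R/b}/h=c_0f_o-\rho^{R/b}/h.$$
Use zero rows for the $o(n)$ exceptional balls.

*Step 4: conclusion.* Suppose that some estimator has $\liminf_n\mathbf E\langle x,s\rangle^2=a>0$ at $\theta$. For $j$ outside $B_R(o)$, revealing $\sigma_Z$ shows that $q_G(o,j)\le f_o$. By (9), the average of $f_o$ is at least $a^2-o(1)$.

The rule just constructed has radius $R$. Hence, for all $h$ and $R$,
$$\liminf_n m_{h,R}(G_n,\theta')\ge c_0a^2-\rho^{R/b}/h.$$
Given a true parameter larger than $\theta$, choose $\eta$ so that the main copy has a parameter $\theta'>\theta$. Set $\zeta=c_0a^2/12$, take $h$ from Theorem 1, and then take $R$ large. Theorem 1 gives partial recovery. ∎

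The proof also locates the threshold in homogeneous examples.

**Corollary 2.** *Fix $k\ge2$ and $\gamma>0$. Let $G_n$ be $\gamma$-expanders in which every vertex lies in exactly $k$ triangles, every edge lies in exactly one, and the shortest cycle other than these triangles has length tending to infinity. Put*
$$\Lambda=2(k-1)\,\frac{\theta^2+2\theta^4}{1+\theta^2+\theta^4}.$$
*Partial recovery is impossible if $\Lambda<1$, and is achieved in polynomial time if $\Lambda>1$.*

*Proof.* By (F3), two vertices of a triangle have
$$q=g(\theta^2,\theta^4)=\frac{\theta^2+2\theta^4}{1+\theta^2+\theta^4}.$$
Generation $j\ge1$ of the tree has $2k(2k-2)^{j-1}$ vertices, each of weight $q^j$.

If $\Lambda<1$, take $X=Z$ in (12). Then $f_o\to0$ as $R\to\infty$, and (9) excludes partial recovery.

At the value of $\theta$ where $\Lambda=1$, the uniform probability measure on $Z$ satisfies $\nu(\Gamma_j)\le w(j)$. Steps 3 and 4 then apply with $1$ in place of $f_o$ and $a$. They give partial recovery at every larger parameter. ∎

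Line graphs of cubic expanders of growing girth are the case $k=2$. They are 4-regular, and their threshold is $\theta^2=(\sqrt{13}-1)/6\approx0.434$. The tree formula $(d-1)\theta^2=1$ would predict $1/3$.

## V. Conclusion

On a locally convergent sequence of bounded-degree expanders, the threshold of bounded-range spectral methods is the point where the quantity $m_*$ in (8) becomes positive. At all but countably many noise levels, $m_*$ is also their optimal squared overlap. The proof needs neither randomness of the graph nor a tree-like local structure. A local computation confines part of the signal to a subspace of small linear dimension, and expansion lets the sieve extract it.

The algorithm reaches the information-theoretic threshold asymptotically in Theorem 3, and exactly in Theorem 4. Whether it does so on every bounded-degree expander remains open. So does the question of whether nonlinear use of vanishing side information can ever lower the threshold for binary labels. A natural first step is to decide whether every finite graph is subadditive.
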